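# Maximizing Lattice Submodular Functions Under Nested Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Multilinear Extension (GME) turns lattice submodular maximization over a discrete polymatroid into a continuous problem. The known rounding pays an additive term that grows with the distance of the objective from DR-submodularity. We ask for which polymatroids this term can be replaced by a constant factor. We show that it can for nested budgets of any depth, once the relaxation constrains second moments as well as means. This gives a constant-factor approximation for every nonnegative lattice submodular function, monotone or not, over every laminar polymatroid. For sums or intersections in which each coordinate meets at most $p$ laminar polymatroids, the ratio is $1/(55p)$, which is optimal up to the constant. No convex relaxation achieves a constant on all discrete polymatroids. As a consequence of the main theorem, the approximation factor for submodular unsplittable flow on trees improves from $O(\log^2 n)$ to $O(\log n)$.

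## 1. Introduction

Functions on $\{0,\dots,k-1\}^n$ model decisions in which an action, such as running an experiment, can be repeated. Lattice submodularity says that different actions are substitutes, but it leaves the returns from repeating one action unrestricted. If those returns also diminish, the function is *DR-submodular*, and monotone maximization over a polymatroid has ratio $1-1/e-\varepsilon$ (Soma and Yoshida, 2018). Without this assumption, Soma et al. (2014) obtain $1-1/e$ under a single budget.

Sahin et al. (2020b) treat general discrete polymatroids through the GME of Sahin et al. (2020a). Their guarantee for monotone functions is $(1-1/e)\mathrm{OPT}-\lambda(nk^2/4+n)$, where $\lambda$ is the largest second difference of the objective along a coordinate. One threshold effect can make this bound negative. It is therefore natural to ask whether $\lambda$ is forced by the extension itself, or only by the region over which it is maximized.

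Both polymatroids that they give as examples, cardinality and partition constraints, are *laminar*: any two budget sets are nested or disjoint. Without diminishing returns, laminar budgets contain submodular unsplittable flow to the root of a tree, with arbitrary demands. For set functions, rounding for sparse packing programs loses a factor proportional to the depth (Bansal et al., 2012; Chekuri et al., 2014). A constant is known if no demand exceeds the smallest capacity (Chekuri et al., 2014). For arbitrary demands, Adamaszek et al. (2018) obtain $O(w\log n)$ on trees of pathwidth $w$, and hence $O(\log^2 n)$ on all trees. Friggstad and Gao (2015) show that the linear relaxation has gap $\Omega(\sqrt{\log n})$ even with one sink, a linear objective and all rank inequalities. They also bound the gap of a semidefinite lift by $O(\log^2 n)$.

We show that on laminar polymatroids only the region needs to change. A semidefinite relaxation can be rounded with a loss independent of $\lambda$, $n$, $k$ and the depth. To our knowledge, this is the first constant-factor approximation for this problem, even for monotone set functions under nested knapsack constraints. We then extend the result to sums and intersections of laminar polymatroids and prove matching lower bounds.

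## 2. Problem Setting

Let $V=\{1,\dots,n\}$ and $\mathcal X=\{0,\dots,k-1\}^V$. We have a value oracle for a function $f:\mathcal X\to\mathbb R_+$ that is *lattice submodular*, meaning $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)$. In particular, whenever $\mathbf x\le\mathbf y$, $x_i=y_i$ and $l\ge0$,

$$f(\mathbf x+l\mathbf e_i)-f(\mathbf x)\ \ge\ f(\mathbf y+l\mathbf e_i)-f(\mathbf y).\tag{1}$$

We assume neither monotonicity nor $f(\mathbf 0)=0$.

**Nested Budgets**

A *hierarchy* consists of a laminar family $\mathcal L$ of subsets of $V$, integer budgets $b_A\ge0$, and integer costs $c_i(j)\ge0$ with $c_i(0)=0$. It imposes

$$\sum_{i\in A}c_i(x_i)\le b_A\qquad(A\in\mathcal L).$$

After deleting redundant sets, we may assume that $A\subseteq B$ implies $b_A\le b_B$.

A set $\mathcal M\subseteq\mathcal X$ is *$p$-laminar* if it is defined by any number of hierarchies, and each coordinate occurs in at most $p$ of them. Costs may differ between hierarchies. The hierarchies are given explicitly, with numbers in binary. Polynomial time means polynomial in their size, $n$ and $k$.

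**Examples:** One hierarchy with $c_i(j)=j$ defines a discrete polymatroid, called a *laminar polymatroid*. An intersection of $p$ laminar polymatroids is $p$-laminar. Concave costs model experimental design in which repetitions share a setup cost and every laboratory, department and institution has its own budget.

## 3. Maximizing Lattice Submodular Functions Over Nested Budgets

Our goal is to approximate $\mathrm{OPT}=\max_{\mathbf x\in\mathcal M}f(\mathbf x)$ for a $p$-laminar $\mathcal M$. We first define the relaxation, then find a good fractional point, and finally round it. Throughout,

$$t=\frac1{25p},\qquad s=\frac1{24p},\qquad\text{so that}\qquad \frac t{1-t}\le s.$$

### 3.1. The GME and a Second-Moment Relaxation

**The extension:** An *item* is a pair $u=(i,j)$ with $j\ge1$ and $j\mathbf e_i\in\mathcal M$. Let $U$ be the set of items, which we assume is nonempty. For $\boldsymbol\rho\in\mathbb R_+^U$ with $\sum_j\rho_{ij}\le1$ for all $i$, let $R$ have independent coordinates, where $R_i=j$ with probability $\rho_{ij}$ and $R_i=0$ with the remaining probability. The GME is $F(\boldsymbol\rho)=\mathbb E f(R)$.

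**Proposition 1** (cf. Sahin et al., 2020a). *For $\theta\in[0,1]$,*

$$F(\theta\boldsymbol\rho)\ge(1-\theta)f(\mathbf 0)+\theta F(\boldsymbol\rho),\qquad \langle\nabla F(\boldsymbol\rho),\boldsymbol\rho\rangle\le F(\boldsymbol\rho).$$

*Proof.* We have $\partial_{ij}F=\mathbb E[f(R^{i\to j})-f(R^{i\to0})]$, where the superscript overwrites coordinate $i$. Second derivatives vanish within one coordinate and are nonpositive across two coordinates, by (1). Thus $\theta\mapsto F(\theta\boldsymbol\rho)$ is concave, with value $f(\mathbf 0)\ge0$ at zero. ∎

**The relaxation:** Within a hierarchy, write $c_u=c_i(j)$ for $u=(i,j)$. Write $u\in A$ if $i\in A$ and $c_u>0$, and note that then $c_u\le b_A$. For a set $W$ of items, $c(W)$ and $\sigma(W)$ denote sums over $W$.

Let $\mathcal Q$ consist of the vectors $\boldsymbol\sigma$ in the domain of $F$ for which some symmetric, entrywise nonnegative matrix $Y$ satisfies, in every hierarchy,

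$$Y_{uu}=\sigma_u,\qquad Y\succeq\boldsymbol\sigma\boldsymbol\sigma^{\top},\tag{2}$$

$$\sum_{u\in A}c_u\sigma_u\le b_A\qquad(A\in\mathcal L),\tag{3}$$

$$\sum_{w\in A,\ w\ne u}c_wY_{uw}\le(b_A-c_u)\,\sigma_u\qquad(A\in\mathcal L,\ u\in A).\tag{4}$$

Constraint (3) is the constraint on means used by Sahin et al. (2020b). Constraints (2) and (4) are part of one round of the lift of Lovász and Schrijver (1991). One may read $Y_{uw}/\sigma_u$ as the probability of $w$ given $u$.

The set $\mathcal Q$ is convex, by Schur complements. It contains the item indicator of every $\mathbf y\in\mathcal M$, with $Y=\boldsymbol\sigma\boldsymbol\sigma^\top$. It is closed under setting entries to zero, since we can zero the corresponding rows and columns of $Y$.

### 3.2. Maximizing the GME

We use fractional local search over $t\mathcal Q$, adapting the approach of Chekuri et al. (2014) to the lattice.

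**Proposition 2.** *A randomized polynomial-time algorithm returns $\boldsymbol\sigma\in\mathcal Q$ and a matrix $Y$ satisfying (2)–(4) exactly, such that $F(t\boldsymbol\sigma)\ge0.0369\,\mathrm{OPT}/p$ with probability at least $0.999$.*

The proof is in Appendix C.

### 3.3. Deciding Which Items to Keep

An expensive item may leave almost nothing of a budget, and a cheap item may lie below arbitrarily many expensive ones. Always favoring either the cheap or the expensive item therefore loses too much. We let $Y$ decide.

Fix a hierarchy, and order the items by nondecreasing cost, breaking ties arbitrarily. Denote this order by $\prec$.

- An item $u$ is *large in* $A$ if $u\in A$ and $c_u>b_A/3$.
- $D_v$ is the set of items $u\succ v$ that are large in some set containing $v$.
- For $u\in D_v$, $A(u,v)$ is the smallest set of $\mathcal L$ containing both items.

We say that $u$ **blocks** $v$ if $u\in D_v$ and

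$$\sum_{w\in D_v\cap A(u,v),\ w\ne u}Y_{uw}<3\sigma_u.\tag{5}$$

This rule is the main new ingredient. If (5) fails, then even conditionally on $u$ the relaxation pays for other large items above $v$, and $v$ can use the room reserved for them. The items for which (5) holds seldom occur together, so (2) bounds their total mass.

Given a set $S$ of items, $v$ *passes* in this hierarchy if both of the following hold:

- **(T1)** $c(\{w\in S:w\in A,\ w\prec v\})\le\frac23b_A$ for every $A\ni v$.
- **(T2)** No item of $S$ blocks $v$.

**Proposition 3.** *Let $\boldsymbol\sigma\in\mathcal Q$ with matrix $Y$, and let $S$ contain each item $u$ independently with probability at most $s\sigma_u$. In each hierarchy:*

1. *The set $K$ of items of $S$ that pass satisfies $c(K\cap A)\le b_A$ for every $A$.*
2. *Each item fails with probability at most $12.12\,s$.*

The proof is in Appendix A.

> **Algorithm 1** Lattice Submodular Maximization Under Nested Budgets
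>
> 1. Compute $(\boldsymbol\sigma,Y)$ by Proposition 2.
> 2. Set $\boldsymbol\rho=t\boldsymbol\sigma$. Put each item $(i,j)$ into $S$ independently with probability $q_{ij}=\rho_{ij}/(1-\sum_{l>j}\rho_{il})$.
> 3. Let $R_i$ be the largest $j$ with $(i,j)\in S$, or $0$ if there is none.
> 4. Start from $\mathbf z=\mathbf 0$. For $i=1,\dots,n$, set $z_i\leftarrow R_i$ if $R_i>0$, the item $(i,R_i)$ passes in every hierarchy, and $f(\mathbf z+R_i\mathbf e_i)\ge f(\mathbf z)$.
>
> **Output:** $\mathbf z$

### 3.4. Bounding the Rounding Loss

**Theorem 1.** *Let $f$ be nonnegative and lattice submodular, and let $\mathcal M$ be $p$-laminar. For every $\boldsymbol\sigma\in\mathcal Q$ with matrix $Y$, steps 2–4 return $\mathbf z\in\mathcal M$ with*

$$\mathbb E f(\mathbf z)\ \ge\ 0.495\,F(t\boldsymbol\sigma)\ \ge\ \frac{F(\boldsymbol\sigma)}{51p}.\tag{6}$$

*The complete algorithm runs in polynomial time and satisfies*

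$$\mathbb E f(\mathbf z)\ \ge\ \frac{\mathrm{OPT}}{55p}.$$

The proof is in Appendix B. In particular, every laminar polymatroid admits ratio $1/55$, whatever the value of $\lambda$.

The theorem also reaches polymatroids that are not laminar. Let $\mathcal M_1,\dots,\mathcal M_m$ be laminar polymatroids on ground sets $V_a\subseteq V$, with each coordinate in at most $p$ of these sets. Then $(\mathcal M_1+\dots+\mathcal M_m)\cap\mathcal X$ is a discrete polymatroid (see Herzog and Hibi, 2002), which we call a *$p$-sparse sum*. It lets the repetitions of an experiment be divided among $p$ facilities.

**Corollary 1.1.** *Every $p$-sparse sum has a convex relaxation on which $F\le51p\cdot\mathrm{OPT}$. Ratio $1/(55p)$ is achievable in expectation in time polynomial in the input size and $k^p$.*

**Corollary 1.2.** *Suppose that each $i\in V$ has a path $P_i$ in a tree, and each edge $e$ imposes $\sum_{i:e\in P_i}c_i(x_i)\le b_e$. Then ratio $1/(110(\lfloor\log_2n\rfloor+1))$ is achievable in expectation in polynomial time.*

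Both proofs are in Appendix D. For $k=2$, Corollary 1.2 concerns submodular unsplittable flow on trees with arbitrary demands. It removes the pathwidth factor from the bound of Adamaszek et al. (2018).

## 4. Lower Bounds

**Means do not suffice.** We adapt the staircase of Chakrabarti et al. (2007). Take $k=2^n+1$, impose $x_1+\dots+x_h\le2^h$ for every $h$, and let $f(\mathbf x)=|\{i:x_i\ge2^i\}|$. No two coordinates can both reach their thresholds, so $\mathrm{OPT}=1$. Setting $\rho_{i,2^i}=1/2$ for all $i$ gives a feasible vector of means and $F(\boldsymbol\rho)=n/2$. The relaxation by means thus has unbounded gap on a chain of budgets.

**No convex relaxation handles all polymatroids.** We use the affine-plane gadget of Lee et al. (2024).

**Proposition 4.** *For every prime $p$, there are a $p$-sparse sum with $n=p^2$ and $k=p+1$, and a monotone lattice submodular $f$, with the following property. Every convex set containing the indicators of the feasible points contains a point with $F\ge(1-1/e)\,p\cdot\mathrm{OPT}$.*

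*Proof.* The coordinates are the nonvertical lines of $\mathbb F_p^2$. Each point contributes a summand that allows one unit in total among the lines through it. Thus $x_\ell=p$ requires the line $\ell$ to take all its points.

Let $f(\mathbf x)$ count the slopes for which some line has $x_\ell=p$. The term for each slope is a maximum of nondecreasing univariate functions, so it is lattice submodular. Lines of different slopes meet, and hence $\mathrm{OPT}=1$.

Giving level $p$ to all lines of one slope is feasible. The average of these $p$ solutions has $\rho_{\ell,p}=1/p$ for every line, and so

$$F(\boldsymbol\rho)=p\bigl(1-(1-1/p)^p\bigr)\ge(1-1/e)p.\qquad∎$$

Together with Corollary 1.1, this shows that the best possible rounding loss on $p$-sparse sums is $\Theta(p)$.

**No algorithm improves the order in $p$.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for each $\varepsilon>0$ and all large $p$, $p$-dimensional matching has no polynomial-time ratio $(12+\varepsilon)/p$ (Lee et al., 2024, Theorem 1.1). This problem is $p$-laminar with $k=2$. It is also a $p$-sparse sum, with one coordinate per hyperedge, one unit summand per vertex, $k=p+1$ and $f(\mathbf x)=|\{i:x_i=p\}|$. Hence Theorem 1 and Corollary 1.1 are optimal up to the constant.

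## 5. Conclusion

Under nested budgets, the GME can be rounded within a constant factor however far the objective is from DR-submodularity. Second moments supply the information that means lack: they determine when a cheap item should yield to an expensive one. On sparse sums of laminar polymatroids the loss is proportional to the sparsity, and this is unavoidable. We have not determined the best constant, and for very small $\lambda$ the additive bound of Sahin et al. (2020b) remains the stronger one.

## A. Proof of Proposition 3

We repeatedly use that the sets containing a given item form a chain.

**Feasibility.** We first claim that every item $w$, sampled or not, satisfies

$$c(\{v\in K:w\in D_v\})\le3c_w.\tag{7}$$

Suppose the set on the left is nonempty, and let $B$ be the inclusion-largest set in which $w$ is large. Every item on the left lies in $B$ and precedes $w$. Let $v^*$ be the last of them. By (T1) for $v^*$, their total cost is at most $\frac23b_B+c_{v^*}\le2c_w+c_w$. This proves (7).

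Now fix $A$ with $K\cap A\neq\emptyset$. Let $u$ be the last item of $K\cap A$, and put $K'=(K\cap A)\setminus\{u\}$. If $u$ is not large in $A$, then (T1) gives $c(K')+c_u\le\frac23b_A+\frac13b_A=b_A$.

Suppose $u$ is large in $A$. For each $v\in K'$ we have $u\in D_v$ and $A(u,v)\subseteq A$. By (T2), $u$ does not block $v$, so

$$3\sigma_u\le\sum_{w\in D_v\cap A,\ w\ne u}Y_{uw}.$$

Multiply by $c_v$, sum over $v\in K'$, and apply (7) and then (4):

$$3\sigma_u\,c(K')\le\sum_{w\in A,\ w\ne u}Y_{uw}\;c(\{v\in K':w\in D_v\})\le3\sum_{w\in A,\ w\ne u}c_wY_{uw}\le3\sigma_u(b_A-c_u).$$

Since $u$ was sampled, $\sigma_u>0$. Hence $c(K')+c_u\le b_A$.

**Failure of (T2).** Fix $v$, and let $W$ be the set of items that block it. For distinct $u,w\in W$, the sets $A(u,v)$ and $A(w,v)$ are nested. Therefore $w\in A(u,v)$ or $u\in A(w,v)$. By (2), nonnegativity of $Y$, and (5),

$$\sigma(W)^2\le\sum_{u,w\in W}Y_{uw}\le\sigma(W)+2\sum_{u\in W}\ \sum_{w\in W\cap A(u,v),\ w\ne u}Y_{uw}\le7\sigma(W).$$

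This is a relaxed form of the derivation of clique inequalities by Lovász and Schrijver (1991). It gives $\sigma(W)\le7$, so (T2) fails with probability at most $7s$.

**Failure of (T1).** We use the inequality of Hájek and Rényi (1955). For independent centered variables $\xi_h$ of finite variance and $0<a_1\le\dots\le a_m$,

$$\Pr\bigl[\exists h:|\xi_1+\dots+\xi_h|\ge a_h\bigr]\le\sum_h\frac{\operatorname{Var}\xi_h}{a_h^2}.$$

Let $A_1\subset\dots\subset A_m$ be the sets containing $v$. Their budgets satisfy $0<c_v\le b_1\le\dots\le b_m$. Let $Z_h$ be the cost of the sampled items in $A_h$ that precede $v$. The sequence $(Z_h)$ has independent increments. Each of these items costs at most $c_v$, so (3) gives

$$\mathbb EZ_h\le sb_h,\qquad \nu_h:=\operatorname{Var}Z_h\le sc_vb_h.$$

As $s\le1/24$, failure of (T1) implies $Z_h-\mathbb EZ_h\ge\frac58b_h$ for some $h$. Put $\nu_0=0$ and $b_{m+1}=\infty$. Summation by parts gives

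$$\sum_h\frac{\nu_h-\nu_{h-1}}{b_h^2}=\sum_h\nu_h\Bigl(\frac1{b_h^2}-\frac1{b_{h+1}^2}\Bigr)\le2sc_v\sum_h\Bigl(\frac1{b_h}-\frac1{b_{h+1}}\Bigr)\le2s.$$

Thus (T1) fails with probability at most $(8/5)^2\cdot2s=5.12\,s$. Adding $7s$ completes the proof. ∎

## B. Proof of Theorem 1

The passage from survival probabilities to objective values follows Bansal et al. (2012) and Chekuri et al. (2014). Fukunaga et al. (2019) give a version for monotone lattice functions.

The sampling probabilities satisfy $q_u\le\frac t{1-t}\sigma_u\le s\sigma_u$, so Proposition 3 applies and $\mathbf z\in\mathcal M$. Telescoping gives $\prod_{l>j}(1-q_{il})=1-\sum_{l>j}\rho_{il}$. Hence $\Pr[R_i=j]=\rho_{ij}$, the coordinates of $R$ are independent, and $\mathbb Ef(R)=F(\boldsymbol\rho)$.

Let $I_{ij}$ indicate that $(i,j)$ passes in every hierarchy. It can fail only in the at most $p$ hierarchies where $i$ occurs, so

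$$\mathbb EI_{ij}\ge1-12.12\,sp=0.495.$$

The variable $I_{ij}$ is nonincreasing in $S$ and does not depend on whether $(i,j)\in S$.

Let $R^{<i}$ be $R$ with coordinates $i,\dots,n$ set to zero, and define

$$g_{ij}=\max\{0,\ f(R^{<i}+j\mathbf e_i)-f(R^{<i})\}.$$

By (1), $g_{ij}$ is also nonincreasing in $S$. Just before coordinate $i$ is processed, $\mathbf z\le R^{<i}$ and both vectors vanish at $i$. So if $R_i=j$, then by (1) processing $i$ increases $f(\mathbf z)$ by at least $I_{ij}g_{ij}$.

Condition on $R_i=j$. This includes $(i,j)$ in $S$, excludes the items $(i,l)$ with $l>j$, and leaves all other items independent. It can only increase the expectation of $I_{ij}$. Two nonincreasing functions of independent Bernoulli variables are nonnegatively correlated (Harris, 1960), so

$$\mathbb E[I_{ij}g_{ij}\mid R_i=j]\ge0.495\;\mathbb E[g_{ij}\mid R_i=j].$$

Averaging over $R_i$ and summing over $i$,

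$$\mathbb Ef(\mathbf z)\ge f(\mathbf 0)+0.495\sum_{i=1}^n\mathbb E\bigl[f(R^{<i+1})-f(R^{<i})\bigr]\ge0.495\,F(\boldsymbol\rho).$$

Proposition 1 gives $F(t\boldsymbol\sigma)\ge tF(\boldsymbol\sigma)$, and $0.495/25>1/51$. This proves (6). The last claim follows from Proposition 2 and $f\ge0$, because $0.999\cdot0.495\cdot0.0369>1/55$. ∎

## C. Proof of Proposition 2

Call $\boldsymbol\rho\in t\mathcal Q$ *$\eta$-stationary* if $\langle\nabla F(\boldsymbol\rho),\boldsymbol\tau-\boldsymbol\rho\rangle\le\eta$ for all $\boldsymbol\tau\in t\mathcal Q$.

**Stationary points are good.** Let $\boldsymbol\rho=t\boldsymbol\sigma$ be $\eta$-stationary, and let $\mathbf y$ be optimal. Write $\gamma_{ij}=\partial_{ij}F(\boldsymbol\rho)$ and $\gamma_{i0}=0$, and let $\gamma^\pm=\max\{\pm\gamma,0\}$.

We use two choices of $\boldsymbol\tau$. The first is $\boldsymbol\rho$ with its entries of negative gradient set to zero. The second is $t$ times the indicator of those items of $\mathbf y$ that have positive gradient. Together with Proposition 1, they give

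$$\sum_u\rho_u\gamma_u^-\le\eta,\qquad t\sum_i\gamma_{i,y_i}^+\le F(\boldsymbol\rho)+\eta.$$

Raising the coordinates of $R$ one at a time and using (1),

$$\begin{aligned}
\mathbb Ef(R\vee\mathbf y)-F(\boldsymbol\rho)&\le\sum_i\mathbb E[f(R\vee y_i\mathbf e_i)-f(R)]\\
&=\sum_i\sum_{j<y_i}\Pr[R_i=j]\,(\gamma_{i,y_i}-\gamma_{ij})\\
&\le\frac{F(\boldsymbol\rho)+\eta}t+\eta.
\end{aligned}$$

The function $\mathbf x\mapsto f(\mathbf x\vee\mathbf y)$ is nonnegative and, by distributivity, lattice submodular. Applying Proposition 1 to it at $\boldsymbol\sigma$ with $\theta=t$ gives $\mathbb Ef(R\vee\mathbf y)\ge(1-t)f(\mathbf y)$. Therefore

$$F(\boldsymbol\rho)\ge\frac{t(1-t)}{1+t}\,\mathrm{OPT}-\eta\ge\frac{12}{325p}\,\mathrm{OPT}-\eta.\tag{8}$$

**Linear optimization with exact feasibility.** Substitute $Y_{uu}=\sigma_u$. Whenever $u\in A$ and $c_u=b_A$, constraint (4) forces $Y_{uw}=0$ for all other $w\in A$. Eliminate these variables. Let $\mathcal K$ be the feasible region in the remaining variables $(\boldsymbol\sigma,Y)$. It lies in the unit cube, since $Y_{uw}^2\le\sigma_u\sigma_w$.

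Let $C\ge1$ be an upper bound on all costs, and put $\delta=1/(10|U|C)$. Let $\mathbf o$ be the point with every $\sigma_u=\delta$ and every remaining $Y_{uw}=\delta^2$. Any point within distance $r=\delta^2$ of $\mathbf o$ has $\sigma_u\in[0.9\delta,1.1\delta]$ and $Y_{uw}\in[0,2\delta^2]$. Such a point is feasible:

- The simplex constraints and (3) hold because $1.1|U|C\delta<1$, and $b_A\ge1$ whenever $A$ contains an item.
- In each remaining constraint (4), the left side is at most $0.2\delta$ and the right side is at least $0.9\delta$.
- The matrix $Y-\boldsymbol\sigma\boldsymbol\sigma^\top$ has diagonal entries at least $0.7\delta$ and absolute off-diagonal row sums at most $0.2\delta$, so it is positive semidefinite.

Thus $\mathcal K$ contains a known ball and is described by polynomially many linear inequalities and one linear matrix inequality. For such a body, the ellipsoid method finds a rational point $\mathbf a$ within distance $\varepsilon$ of $\mathcal K$ whose linear objective is at least the maximum minus $\varepsilon$. Its running time is polynomial in the encoding length and $\log(1/\varepsilon)$ (Grötschel et al., 1988).

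The point $(r\mathbf a+\varepsilon\mathbf o)/(r+\varepsilon)$ lies in $\mathcal K$. Since $\log(1/r)$ is polynomial, we can optimize linear functions over $\mathcal Q$ to any required accuracy and obtain an exactly feasible $Y$.

**Finding a stationary point.** Let $M$ be the maximum of $f(\mathbf 0)$ and the values $f(j\mathbf e_i)$ over items $(i,j)$. Then $M\le\mathrm{OPT}$. By submodularity, $0\le f\le nM$ on all vectors composed of items. We may assume $M>0$, since otherwise $\mathrm{OPT}=0$.

It follows that $0\le F\le nM$, and that second derivatives of $F$ have absolute value at most $2nM$. Points of $t\mathcal Q$ are at $\ell_1$-distance at most $n$ from each other. So for $\theta\in[0,1]$,

$$F(\boldsymbol\rho+\theta(\boldsymbol\tau-\boldsymbol\rho))\ge F(\boldsymbol\rho)+\theta\langle\nabla F(\boldsymbol\rho),\boldsymbol\tau-\boldsymbol\rho\rangle-\theta^2n^3M.$$

Set $\eta=M/(10^5p)$ and $\theta=\eta/(8n^3M)$. Starting from $\boldsymbol\rho=\mathbf 0$, repeat the following:

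1. Estimate $\nabla F(\boldsymbol\rho)$ by sampling, with error at most $\eta/(8n)$ per entry. Call the estimate $\hat{\boldsymbol\gamma}$.
2. Find $\boldsymbol\tau\in t\mathcal Q$ that maximizes $\langle\hat{\boldsymbol\gamma},\boldsymbol\tau-\boldsymbol\rho\rangle$ to within $\eta/8$.
3. If the value found is at most $\eta/2$, stop. Otherwise move to $\boldsymbol\rho+\theta(\boldsymbol\tau-\boldsymbol\rho)$, and update $Y$ by the same convex combination.

Suppose all estimates are accurate. On stopping, the point is $\eta$-stationary. Each move has true directional derivative at least $\eta/4$, so it increases $F$ by at least $\theta\eta/8$. Hence there are at most $64n^4(M/\eta)^2$ moves, which is polynomial. We abort with the current point if this number is exceeded.

By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $0.999$. In that event, (8) gives $F(\boldsymbol\rho)\ge(12/325-10^{-5})\,\mathrm{OPT}/p\ge0.0369\,\mathrm{OPT}/p$. ∎

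## D. Proofs of the Corollaries

**Corollary 1.1.** An *option* for coordinate $i$ is a nonnegative integer vector $(j_a)_{a:\,i\in V_a}$ with sum at most $k-1$. There are at most $k^p$ options. List them by nondecreasing sum, starting with zero, and repeat the last option so that all lists have equal length.

Let $\pi$ map a vector of list positions to the corresponding vector of sums. It is nondecreasing in each coordinate separately, so it commutes with $\vee$ and $\wedge$. Hence $f\circ\pi$ is lattice submodular.

Give an option cost $j_a$ in the hierarchy of $\mathcal M_a$. The resulting feasible set is $p$-laminar, and $\pi$ maps it onto the sparse sum. Theorem 1 now gives the algorithm.

Adding the probabilities of options with equal sums is a linear map that preserves the value of the GME. The image of $\mathcal Q$ under this map is convex and contains the indicator of every feasible point. By (6), $F\le51p\cdot\mathrm{OPT}$ on it. ∎

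**Corollary 1.2.** We use the centroid decomposition, as do Chekuri et al. (2009). Mark one endpoint of each path. Choose a vertex whose removal leaves at most half of the marks in each component. The paths through this vertex form the first class. Recurse in each component on the paths contained in it, and merge classes of equal recursion depth. There are at most $\lfloor\log_2n\rfloor+1$ classes.

Fix a class. The subtrees at its depth are disjoint, and in each of them every path of the class contains the chosen vertex. Within one branch at this vertex, the sets $\{i:e\in P_i\}$ of paths in the class form a laminar family. Each path enters at most two branches. So the problem restricted to the class is $2$-laminar, and Theorem 1 gives ratio $1/110$ for it.

An optimal $\mathbf y$ is the join of its restrictions to the classes, and each restriction is feasible. Since $f(\mathbf x\vee\mathbf x')\le f(\mathbf x)+f(\mathbf x')$, their values sum to at least $\mathrm{OPT}$. Solving every class and returning the best solution proves the claim. ∎
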